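# Long-Run Measurement Cost of Kernel-Based Extremum-Seeking Control with Fixed-Amplitude Dither

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Kernel-based extremum-seeking control measures the cost only when an interpolant of past data cannot certify a descent step. We ask how many measurements $N(K)$ it makes in $K$ updates as $K\to\infty$. We assume exact measurements of a static cost, a radial kernel with regularly decaying spectral density, a strict norm bound, and biased central differences of fixed amplitude. We study nondegenerate runs that settle near a minimizer. Such runs never stop measuring and, with a constant gain, do not converge to the minimizer. For scalar runs with constant gain and distinct measured inputs, $N(K)=o(K)$ if and only if Krein's logarithmic integral of the kernel diverges. The count is then linear for Matérn kernels, and asymptotic to explicit multiples of $\sqrt K$ and $\sqrt{K/\log K}$ for rational quadratic and squared exponential kernels, respectively. With $d\ge2$ inputs, a symmetry can make the count linear for all these kernels. Arbitrarily small random dither offsets give the order $(K/\log K)^{d/(d+1)}$ for the squared exponential kernel.**

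## I. Introduction

Sampled-data extremum-seeking control (ESC) minimizes an unknown cost by perturbing the input and estimating a gradient from the measured outputs [1]. Every update therefore costs measurements, and a dither of fixed amplitude generally biases the estimate.

To save measurements, Weekers, Saccon, and van de Wouw [2] introduced kernel-based ESC (KB-ESC). It interpolates all past data in a reproducing kernel Hilbert space (RKHS). If the interpolation error bounds certify an Armijo step, that step is taken without measuring. Otherwise, a standard ESC step is taken. In [2], this saves 75% of the measurements in a short simulation, and it is argued that the optimum can become asymptotically stable because dither is unnecessary once the interpolant is accurate. An extension to dynamical systems, with a stability analysis, is given in [3]. Related gradient methods in local Bayesian optimization, analyzed in [4], measure at every update. To our knowledge, the long-run measurement count of KB-ESC has not been studied.

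This count depends on extrapolation, because the controller needs accuracy at the minimizer but measures one dither amplitude away from it. Extrapolation by stationary kernels goes back to the prediction theory of Kolmogorov and Krein [5]. Vazquez and Bect [6] showed that the error bound can vanish away from the data for Gaussian kernels, but not for Matérn kernels. Yarotsky [7] obtained two-sided bounds in one dimension and used them to analyze expected improvement. A recent account is [8]. We build on these ideas to analyze the feedback loop in which the certificate decides when, and hence where, data are collected.

The loop turns out to burst, in a way reminiscent of adaptive control [9]. Certified steps approach the minimizer until the certificate fails, and the biased ESC step then pushes the iterate away. We make three contributions, all for exact measurements and the nondegenerate runs specified in Section II. Firstly, we show that measuring never stops. For a scalar input, or with random dither offsets, one integral condition on the kernel decides whether the fraction of measuring updates tends to zero. The same condition decides whether a decreasing gain gives exact convergence at fixed dither amplitude. Secondly, for a scalar input and a scale of analytic kernels, we determine the count asymptotically, including its constant. Thirdly, we show that with several inputs the sublinear count can be lost through symmetry, and we find its exact order under random offsets for superexponentially decaying spectral densities.

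Section II states the problem and Section III contains the results. Section IV evaluates them for the example of [2], and Section V concludes.

## II. Problem Formulation

Consider a static cost $f:\mathbb R^d\to\mathbb R$ that can be measured exactly. We write $x\asymp y$ if $x/y$ stays between two positive constants, and $x\sim y$ if $x/y\to1$.

*Assumption 1:* The kernel is
$$\kappa(\theta,\theta')=\int_{\mathbb R^d}e^{\mathrm i\omega^\intercal(\theta-\theta')}s(\omega)\,d\omega, \tag{1}$$
where $s>0$ is radial, $1/s$ is locally bounded, and $\int(1+\|\omega\|^4)s(\omega)\,d\omega<\infty$. Moreover, $s(\omega)\asymp e^{-Q(\|\omega\|)}$ for $\|\omega\|\ge1$, where $Q\ge0$ is nondecreasing and $t\mapsto Q(e^t)$ is convex.

This covers Matérn kernels of order greater than two, for which $Q(t)=O(\log t)$. It also covers the rational quadratic kernels $(1+\|\theta-\theta'\|^2/\sigma^2)^{-\nu}$, with $Q(t)\sim\sigma t$, and the squared exponential kernel $\exp(-\|\theta-\theta'\|^2/\sigma^2)$, with $Q(t)=\sigma^2t^2/4$.

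Let $\mathcal H$ be the RKHS of $\kappa$, let $\Gamma$ be a known bound on $\|f\|_{\mathcal H}$, and let $\Omega$ be the set of inputs measured so far, initially empty. Let $m$ be the minimum-norm interpolant of $f$ on $\Omega$, and define
$$P(\theta):=\sup_g|g(\theta)|,\qquad P^\nabla(\theta):=\sup_g\|\nabla g(\theta)\|, \tag{2}$$
where $g$ ranges over the functions with $\|g\|_{\mathcal H}\le1$ that vanish on $\Omega$. The error bounds $|f-m|\le\delta_1$ and $\|\nabla f-\nabla m\|\le\delta_2$ used in [2] are
$$\delta_1=P\sqrt{\Gamma^2-\|m\|_{\mathcal H}^2},\qquad\delta_2=P^\nabla\sqrt{\Gamma^2-\|m\|_{\mathcal H}^2}.$$

Fix $c,\rho\in(0,1)$. The line search uses the finite nonempty set $\mathcal M$ of gains $\mu_{max}\rho^j\ge\mu_{min}>0$, $j=0,1,\dots$. For $\eta\in\mathcal M$, define the trial point $\theta^\eta:=\theta-\eta\nabla m(\theta)$ and
$$\begin{aligned}\hat A_\eta(\theta):={}&m(\theta)-\delta_1(\theta)-m(\theta^\eta)-\delta_1(\theta^\eta)\\&-c\eta\big(\|\nabla m(\theta)\|^2+\delta_2(\theta)\|\nabla m(\theta)\|\big).\end{aligned} \tag{3}$$
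The update at $\theta_k$ is *certified* if $\delta_2(\theta_k)<\|\nabla m(\theta_k)\|$ and $\hat A_\eta(\theta_k)\ge0$ for some $\eta\in\mathcal M$. In that case $\theta_{k+1}=\theta_k^\eta$ with the largest such $\eta$.

Otherwise, the update is *measuring*. Let $z_n$ and $w_n$ be the iterates just before and just after the $n$-th measuring update. This update adds the $2d$ inputs $z_n+\xi_n\pm h\mathbf e_i$ to $\Omega$ and sets
$$w_n=z_n-\mu_nG(z_n+\xi_n),\qquad G_i(\theta):=\frac{f(\theta+h\mathbf e_i)-f(\theta-h\mathbf e_i)}{2h}. \tag{4}$$
Here $h>0$ is the dither amplitude and $\xi_n$ is an offset with $\|\xi_n\|\le r$. The gain is either $\mu_n=\mu$ or $\mu_n=\mu/n$, with $\mu>0$. The choice $r=0$, $\mu_n=\mu$ is exactly Algorithm 1 of [2] with central differences.

*Assumption 2:* We have $f\in\mathcal H$ with $\|f\|_{\mathcal H}<\Gamma$, and $f$ has a global minimizer $\theta^*$ with $\nabla^2f(\theta^*)\succ0$. The gain $\eta_0:=\min\mathcal M$ satisfies $\eta_0L<2(1-c)$, where $L:=\sup\|\nabla^2f\|$.

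Write $\tilde\theta:=\theta-\theta^*$. We consider runs that reach a neighborhood of $\theta^*$ and stay there.

*Assumption 3:* There are $R>0$ with $R+r<h$ and $a\in(0,1]$ such that $X:=\{\|\tilde\theta\|\le R\}$ contains all but finitely many iterates, and
$$\nabla^2f(\theta)\succeq aI,\qquad\|\tilde\theta-\eta\nabla f(\theta)\|\ge a\|\tilde\theta\| \tag{5}$$
for all $\theta\in X$ and $\eta\in\mathcal M$. Moreover, $G(\theta)^\intercal G(\theta^*)>0$ whenever $\|\tilde\theta\|\le r$.

The second inequality in (5) excludes deadbeat gains. For $r=0$, the last condition says that the central difference is biased, i.e., $G(\theta^*)\ne0$.

*Assumption 4:* One of the following holds.

- **(S)** We have $d=1$ and $r=0$, no input is measured twice, and $\theta^*$ is not measured.
- **(R)** We have $r>0$, and the $\xi_n$ are independent and uniform on the ball of radius $r$.

In case (R), conclusions hold almost surely on the event that Assumption 3 holds. Lemma 4 shows that Assumptions 3 and 4 are met under ordinary tuning conditions.

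Our goal is to determine the number $N(K)$ of measurements made in the first $K$ updates. For standard ESC, $N(K)=2dK$.

## III. Long-Run Behavior of KB-ESC

We first collect properties of $\mathcal H$ and relate the number of consecutive certified updates to the error bounds. We then prove the three main results. Constants denoted by $C$ may depend on the problem and the run, but not on $k$, $n$, or $K$.

### A. Preliminaries on the RKHS

The space $\mathcal H$ consists of the real functions $g(\theta)=\int e^{\mathrm i\omega^\intercal\theta}\hat g(\omega)\,d\omega$ with $\|g\|_{\mathcal H}^2=\int|\hat g|^2/s<\infty$. By the Cauchy–Schwarz inequality, derivatives along a unit vector $v$ satisfy
$$|\partial_v^jg|\le S_j\|g\|_{\mathcal H},\qquad S_j^2:=\int\|\omega\|^{2j}s(\omega)\,d\omega. \tag{6}$$
In particular, $P$ and $P^\nabla$ are bounded and Lipschitz, uniformly in $\Omega$. If $g\in L^2$ and $\hat g$ is supported in $\|\omega\|\le B$, with $B\ge1$, then
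$$\|g\|_{\mathcal H}\le Ce^{Q(B)/2}\|g\|_{L^2}. \tag{7}$$
If $Q(t)\sim\beta t^\alpha$ with $\alpha,\beta>0$, comparison with a gamma integral gives
$$\log S_j\le(j/\alpha)\log j+O(j). \tag{8}$$

We write $\operatorname{sinc}t=(\sin t)/t$ and define Krein's logarithmic integral
$$I_\kappa:=\int_1^\infty Q(t)\,t^{-2}\,dt. \tag{9}$$
The next lemma adapts classical results of Denjoy and Carleman [10, Theorem 19.11] and Ingham [11].

*Lemma 1:* Let Assumption 1 hold. If $I_\kappa=\infty$, then any $g\in\mathcal H$ that vanishes on a nonempty open set, or for $d=1$ on an infinite bounded set, is zero. If $I_\kappa<\infty$, then $\mathcal H$ contains nonzero functions supported in arbitrarily small balls.

*Proof:* Let $I_\kappa=\infty$. Convexity then gives $Q(t)/\log t\to\infty$. Put
$$\Psi(t):=\tfrac12Q(t)-\tfrac{d+1}2\log t,\qquad M_j:=\sup_{t\ge1}t^je^{-\Psi(t)}.$$
The $M_j$ are finite and log-convex, and polar coordinates give $S_j\le CM_j$. For large $t$, let $j\ge0$ be the integer part of a subgradient of $x\mapsto\Psi(e^x)$ at $\log t$. Then $M_j\le t^{j+1}e^{-\Psi(t)}$, so
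$$\int_1^\infty t^{-2}\log\sup_j(t^j/M_j)\,dt=\infty.$$
Under this condition, the Denjoy–Carleman theorem states that a smooth function on $\mathbb R$ with $|g^{(j)}|\le CM_j$ for all $j$ and a zero of infinite order is identically zero. Apply it on every line through a point of the open set. For $d=1$, an accumulation point of zeros has infinite order by Rolle's theorem.

Let $I_\kappa<\infty$. The integers $n_j:=\lceil Q(2^{j+1}\sqrt d)\rceil$ satisfy $\sum2^{-j}n_j<\infty$. For each $j\ge j_0$, take $n_j$ uniform random variables on $[-3\cdot2^{-j},3\cdot2^{-j}]$, all independent, and let $\varphi$ be the density of the total sum. Its support is arbitrarily small for large $j_0$. Its characteristic function is $\prod_{j\ge j_0}\operatorname{sinc}(3\cdot2^{-j}\omega)^{n_j}$. This has modulus at most $1$, and at most $e^{-Q(\sqrt d|\omega|)}$ for $|\omega|\ge2^{j_0}$. The $d$-fold tensor product of $\varphi$ thus has Fourier transform $O(e^{-Q(\|\omega\|)})$ and belongs to $\mathcal H$. ∎

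### B. Bounds on the number of consecutive certified updates

Let $u:=P+P^\nabla$, and denote the exact Armijo margin by
$$A_\eta(\theta):=f(\theta)-f(\theta-\eta\nabla f(\theta))-c\eta\|\nabla f(\theta)\|^2.$$

*Lemma 2:* Under Assumptions 1–3, the following hold with constants independent of $\Omega$.

(i) A certified update from $\theta$ to $\theta^+$ satisfies
$$f(\theta^+)\le f(\theta)-\tfrac14c\eta_0\|\nabla f(\theta)\|^2. \tag{10}$$
This inequality does not require Assumption 3. If also $\theta\in X$, then
$$P(\theta)\le C\|\tilde\theta\|^2,\qquad P^\nabla(\theta)\le C\|\tilde\theta\|. \tag{11}$$

(ii) Let $\theta\in X$, and let $u\le\varepsilon$ at $\theta$ and at all its trial points. Then $|\hat A_\eta(\theta)-A_\eta(\theta)|\le C\varepsilon$ for all $\eta\in\mathcal M$. If also $\|\tilde\theta\|^2>C\varepsilon$, the update at $\theta$ is certified and $\|\tilde\theta^+\|\ge\frac a2\|\tilde\theta\|$.

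*Proof:* For (i), the error bounds and (3) give $f(\theta^+)\le f(\theta)-c\eta\|\nabla m(\theta)\|^2$. Since $\|\nabla f\|\le\|\nabla m\|+\delta_2<2\|\nabla m\|$ at $\theta$, (10) follows.

The function $f-m$ vanishes on $\Omega$ and has squared norm $\|f\|_{\mathcal H}^2-\|m\|_{\mathcal H}^2$. Hence $\|\nabla f-\nabla m\|\le\chi\delta_2$, where $\chi:=\|f\|_{\mathcal H}/\Gamma<1$. At a certified update, this yields
$$\delta_2(\theta)<\|\nabla m(\theta)\|\le\frac{\|\nabla f(\theta)\|}{1-\chi}\le C\|\tilde\theta\|.$$
Furthermore, (3) and (6) give
$$\delta_1(\theta)\le m(\theta)-m(\theta^\eta)\le\big(\eta+\tfrac12\eta^2S_2\Gamma\big)\|\nabla m(\theta)\|^2.$$
These bounds imply (11), because $\Gamma^2-\|m\|_{\mathcal H}^2\ge\Gamma^2-\|f\|_{\mathcal H}^2>0$.

For (ii), both error bounds are at most $\Gamma\varepsilon$ at the points involved, and both gradients are bounded by $S_1\Gamma$. Comparing $\hat A_\eta$ with $A_\eta$ term by term gives the first claim. Next,
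$$A_{\eta_0}(\theta)\ge\eta_0\big(1-c-\tfrac12\eta_0L\big)a^2\|\tilde\theta\|^2.$$
Let $\|\tilde\theta\|^2>C\varepsilon$ with $C$ large. Then $\hat A_{\eta_0}(\theta)\ge0$ and $\varepsilon<R\|\tilde\theta\|/C$. Therefore $\delta_2\le\Gamma\varepsilon<a\|\tilde\theta\|-\Gamma\varepsilon\le\|\nabla m\|$ at $\theta$, and the update is certified. Finally, (5) gives $\|\tilde\theta^+\|\ge a\|\tilde\theta\|-\mu_{max}\Gamma\varepsilon\ge\frac a2\|\tilde\theta\|$. ∎

On $X$, the quantities $f-f(\theta^*)$, $\|\nabla f\|^2$, and $\|\tilde\theta\|^2$ are comparable. By (10), there is thus a $q\in(0,1)$ such that $j$ consecutive certified updates within $X$ give
$$\|\tilde\theta_{k+j}\|\le Cq^j\|\tilde\theta_k\|. \tag{12}$$

Let $\tau_n$ be the number of certified updates between the $n$-th and $(n+1)$-th measuring updates. A subscript $n$ on $P$ or $u$ refers to the data after $n$ measuring updates. Put $\varepsilon_n:=\max_{X'}u_n$, where $X':=\{\|\tilde\theta\|\le R+\mu_{max}S_1\Gamma\}$ contains all trial points from $X$.

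*Lemma 3:* Under Assumptions 1–3, the following hold.

(i) Suppose some $g\in\mathcal H$ with $\nabla g(\theta^*)\ne0$ vanishes at every input that is ever measured. Then no update is certified in some ball around $\theta^*$, and $N(K)\asymp K$.

(ii) There are infinitely many measuring updates, and for large $n$,
$$P_n(\theta^*)\le Cq^{\tau_n}. \tag{13}$$

(iii) If $\varepsilon_n\to0$, then $z_n\to\theta^*$, and for large $n$,
$$\frac{\mu_n}{C}-C\sqrt{\varepsilon_{n-1}}\le\|w_n-\theta^*\|\le C\Big(\frac2a\Big)^{\tau_n}\sqrt{\varepsilon_n}. \tag{14}$$

*Proof:* In (i), $P^\nabla\ge\|\nabla g\|/\|g\|_{\mathcal H}$ throughout the run. Thus (11) excludes certified updates in a fixed ball around $\theta^*$. By (12), the number of consecutive certified updates is then bounded.

For (ii), suppose there are only finitely many measuring updates. Choose a polynomial that vanishes at all measured inputs and at $\theta^*$, and has nonzero gradient at $\theta^*$. Multiply it by a band-limited Schwartz function equal to $1$ at $\theta^*$. The product lies in $\mathcal H$ by (7), so (i) gives a contradiction.

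If $\tau_n\ge1$, let $\theta$ be the starting point of the last of these $\tau_n$ updates. Lipschitz continuity, (11), and (12) give
$$P_n(\theta^*)\le P_n(\theta)+S_1\|\tilde\theta\|\le Cq^{\tau_n}.$$
For $\tau_n=0$, (13) holds because $P_n$ is bounded.

In (iii), Lemma 2(ii) gives $\|z_n-\theta^*\|\le C\sqrt{\varepsilon_{n-1}}$. Hence $\|G(z_n+\xi_n)\|$ is eventually bounded away from zero, and (4) gives the left inequality. Starting from $w_n$, updates are certified and satisfy $\|\tilde\theta^+\|\ge\frac a2\|\tilde\theta\|$ until $\|\tilde\theta\|^2\le C\varepsilon_n$. This happens within $\tau_n$ updates, which gives the right inequality. ∎

The following lemma gives conditions under which the assumptions on the run are met.

*Lemma 4:* Let Assumptions 1 and 2 hold.

(i) Let $\mathcal L=\{f\le y\}$, with $y>f(\theta^*)$, be compact and have $\theta^*$ as its only critical point. Suppose $\mu\le1/L$, no $1/\eta$ with $\eta\in\mathcal M$ is an eigenvalue of $\nabla^2f(\theta^*)$, and $f\in C^3$ with $\partial_i^3f(\theta^*)\ne0$ for some $i$. Then, for all small $h$ and all sufficiently small $r\ge0$, every run that enters $\mathcal L$ satisfies Assumption 3.

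(ii) Let $d=1$, $r=0$, $\liminf_{t\to\infty}Q(t)/t>0$, $G(\theta_0)\ne0$, and $|\tilde\theta_0|\ne h$. Then (S) holds for almost every pair $(\mu,\mu_{max})$.

*Proof:* For (i), put $V:=f-f(\theta^*)$. On $\mathcal L$, we have $\|\nabla f\|^2\ge2a'V$ for some $a'\in(0,L]$, and $\|G(\theta+\xi_n)-\nabla f(\theta)\|\le\Delta=O(h^2+r)$. Since $\mu_nL\le1$, a measuring update from $\mathcal L$ gives
$$V^+\le V-\tfrac12\mu_n\|\nabla f\|^2+\tfrac12\mu_n\Delta^2\le(1-a'\mu_n)V+\tfrac12\mu_n\Delta^2.$$
A certified update contracts $V$ by a fixed factor, by (10). Thus $\mathcal L$ is invariant for small $\Delta$. Since $\sum\mu_n=\infty$, we also get $\limsup V(\theta_k)\le\Delta^2/(2a')$, and hence $\limsup\|\tilde\theta_k\|=O(h^2+r)$.

Take $R=h/2$ and $r\le h^2$. For small $h$, the iterates eventually stay in $X$, and (5) follows by linearization. Finally, $G_i(\theta^*)=h^2\partial_i^3f(\theta^*)/6+o(h^2)\ne0$, so the last condition of Assumption 3 holds for small $r$.

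For (ii), note that $\kappa$ and $f$ are real analytic. Prescribe which of finitely many initial updates are measuring, and which exponent $j$ in $\mu_{max}\rho^j$ each of the others uses. Follow this prescription regardless of the certificate.

Express the interpolation conditions through the successive divided differences of the data. These functionals are analytic in the nodes and remain linearly independent on $\mathcal H$ when nodes coincide. The prescribed iterates are therefore real-analytic functions of $(\mu,\mu_{max})\in\mathbb R^2$. At $\mu_{max}=0$,
$$z_n=\theta_0-G(\theta_0)\sum_{j<n}\mu_j+O(\mu^2).$$
Hence, for $l\neq n$, none of $z_n-z_l$, $z_n-z_l\pm2h$, and $z_n\pm h-\theta^*$ vanishes identically. Each has a zero set of measure zero, and there are only countably many prescriptions. ∎

### C. Which kernels save more than a constant factor

*Theorem 1:* Let Assumptions 1–4 hold.

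(i) If $\mu_n=\mu$, then $\theta_k$ does not converge to $\theta^*$, and
$$\sum_{k<K}\|\theta_k-\theta^*\|\asymp N(K)\to\infty. \tag{15}$$
Moreover, $N(K)=o(K)$ if $I_\kappa=\infty$, and $N(K)\asymp K$ if $I_\kappa<\infty$.

(ii) If $\mu_n=\mu/n$, then $\theta_k\to\theta^*$ if and only if $I_\kappa=\infty$.

For either gain, $I_\kappa=\infty$ implies $\varepsilon_n\to0$ and $z_n\to\theta^*$.

*Proof:* Let $\mu_n=\mu$. If $z_n$ is close to $\theta^*$, then $\|w_n-z_n\|$ is bounded away from zero by Assumption 3. Thus $\|z_n-\theta^*\|+\|w_n-\theta^*\|\ge1/C$ for all $n$. Conversely, (12) bounds the sum of $\|\tilde\theta_k\|$ from $w_n$ to $z_{n+1}$ by a constant. With Lemma 3(ii), this proves nonconvergence and (15).

Suppose $I_\kappa=\infty$, with either gain. In case (S), the measured inputs form an infinite bounded set. In case (R), let $z$ be an accumulation point of $(z_n)$. Every ball with rational center and radius contained in $\{\|\theta-z\|<r/2\}$ lies within distance $r$ of infinitely many $z_n$. By the conditional Borel–Cantelli lemma, it contains some $z_n+\xi_n$. The measured inputs are therefore dense in an open set.

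In both cases, Lemma 1 shows that the subspaces of functions vanishing on the data decrease to $\{0\}$. The orthogonal projections onto them tend strongly to zero. Applying them to the representers of point values and first derivatives gives $u_n\downarrow0$ pointwise. Dini's theorem gives $\varepsilon_n\to0$, and Lemma 3(iii) gives $z_n\to\theta^*$.

For $\mu_n=\mu$, (14) now forces $\tau_n\to\infty$, so $N(K)=o(K)$. For $\mu_n=\mu/n$, (4) gives $w_n\to\theta^*$, and (12) gives $\theta_k\to\theta^*$.

Suppose $I_\kappa<\infty$. All but finitely many measured inputs are at distance at least $h-R-r>0$ from $\theta^*$, so some punctured ball around $\theta^*$ contains none. By Lemma 1, take a nonzero $\varphi\in\mathcal H$ with small support. Let $x_1$ maximize $|\varphi|$ and let $x_2$ satisfy $\nabla\varphi(x_2)\ne0$. The function
$$g(\theta):=\varphi(x_1)\varphi(\tilde\theta+x_2)-\varphi(x_2)\varphi(\tilde\theta+x_1)$$
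is supported in that ball and satisfies $g(\theta^*)=0$ and $\nabla g(\theta^*)\ne0$. Lemma 3(i) gives $N(K)\asymp K$.

Finally, suppose in addition that $\mu_n=\mu/n$ and $\theta_k\to\theta^*$. By Lemma 3(i), all updates are eventually measuring. By Assumption 3, the $n$-th one decreases $G(\theta^*)^\intercal\theta_k$ by at least $1/(Cn)$ for large $n$. This contradicts convergence. ∎

In case (S), the algorithm of [2] thus converges in time average exactly when $I_\kappa=\infty$. For such kernels, decreasing the gain of the measuring updates gives convergence, without decreasing the dither amplitude.

### D. Exact measurement count for a scalar input

Let $d=1$ and $Q(t)\sim\beta t^\alpha$, with $\alpha\ge1$ and $\beta>0$. Define
$$\gamma:=\log\coth\frac{\pi h}{2\beta},\qquad\ell(N):=\begin{cases}\gamma N,&\alpha=1,\\(1-1/\alpha)N\log N,&\alpha>1.\end{cases}$$
For $\alpha>1$, the bounds on $P$ in the next lemma are essentially due to Yarotsky [7, Theorem 2]. For $\alpha=1$, we use the classical Blaschke product argument.

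*Lemma 5:* Let Assumption 1 hold, and let $x_1,x_2,\dots$ be distinct points different from $\theta^*$, with $|x_j-\theta^*|\to h$. Take $\Omega=\{x_1,\dots,x_N\}$. Then $u\to0$ at least exponentially in $N$, uniformly on bounded sets. For each $\zeta\in(0,1)$, there is a neighborhood $U$ of $\theta^*$ such that, for large $N$,
$$e^{-(1+\zeta)\ell(N)}\le P(\theta)\le u(\theta)\le e^{-(1-\zeta)\ell(N)},\qquad\theta\in U. \tag{16}$$

*Proof:* We take $U$ bounded and at positive distance from all $x_j$. Let $g$ vanish on $\Omega$, with $\|g\|_{\mathcal H}\le1$.

Let $\alpha>1$. By Rolle's theorem, $g'$ has $N-1$ zeros between the $x_j$. On a bounded interval, the interpolation remainder formula gives $|g|+|g'|\le C^NS_N/(N-1)!$. With (8), this proves the upper bounds.

For the lower bound, put $b:=N^{1/\alpha-1}$ and consider
$$x\mapsto\operatorname{sinc}(x-\theta)\prod_{j=1}^N\sin\big(b(x-x_j)\big).$$
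This function vanishes on $\Omega$, has bounded $L^2$ norm, and has bandwidth at most $N^{1/\alpha}+1$. By (7), its RKHS norm is at most $e^{O(N)}$. Its modulus at $\theta\in U$ is at least $(b/C)^N$ for large $N$, which proves the lower bound.

Let $\alpha=1$, and for $w>0$ define
$$B_w(z):=\prod_{j=1}^N\tanh\frac{\pi(z-x_j)}{4w}.$$
Each factor is analytic on the strip $|\operatorname{Im}z|\le w$, where its only zero is the simple zero $x_j$. Its modulus is less than $1$ in the interior, equals $1$ on the boundary, and tends to $1$ at infinity.

If $w<\beta/2$, the Fourier representation extends $g$ analytically to this strip, with a bound $C_w$ independent of $g$. The maximum principle for the bounded function $g/B_w$ gives $|g|\le C_w|B_w|$. With Cauchy's estimate for $g'$, this proves exponential decay on bounded sets.

If $w>\beta/2$, shifting the contour shows that $B_w(x)e^{-(x-\theta)^2}$ has Fourier transform $O(e^{-w|\omega|})$, uniformly in $N$ and $\theta$. Its RKHS norm is therefore bounded, so $P(\theta)\ge|B_w(\theta)|/C_w$.

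Finally, take $w$ close to $\beta/2$, $z$ in a small complex disc around $\theta^*$, and $N$ large. Then $-N^{-1}\log|B_w(z)|$ differs from $\gamma$ by at most $\zeta\gamma/2$. The two preceding bounds and Cauchy's estimate give (16). ∎

*Theorem 2:* Let Assumptions 1–3 and (S) hold, with $Q(t)\sim\beta t^\alpha$, $\alpha\ge1$, and $\beta>0$. Put $\lambda:=f''(\theta^*)$ and suppose $\eta\lambda\ne2(1-c)$ for all $\eta\in\mathcal M$. Let $\eta_*$ be the largest $\eta\in\mathcal M$ with $\eta\lambda<2(1-c)$, and put $\Lambda:=-\log|1-\eta_*\lambda|$. Then, for either gain sequence,
$$N(K)\sim\begin{cases}\sqrt{\dfrac{8\Lambda K}{\log\coth(\pi h/(2\beta))}},&\alpha=1,\\[3ex]\sqrt{\dfrac{16\alpha\Lambda}{\alpha-1}\,\dfrac K{\log K}},&\alpha>1.\end{cases} \tag{17}$$

*Proof:* The gain $\eta_*$ exists by Assumption 2, and $0<\Lambda<\infty$ by its definition and (5). Theorem 1 gives $z_n\to\theta^*$, so Lemma 5 applies with $N=2n$. Write $\ell:=\ell(2n)$. We show that
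$$\tau_n\sim\frac{\ell}{2\Lambda}. \tag{18}$$

Fix $\zeta\in(0,1)$, take $U$ from Lemma 5, and put $\varepsilon:=e^{-(1-\zeta)\ell}$. Choose a small interval $U_0\subset U\cap X$ around $\theta^*$. Since $\varepsilon_n\to0$, all trial points from $U_0$ lie in $U$ for large $n$. Taylor expansion gives
$$A_\eta(\theta)=\eta\lambda^2\big(1-c-\tfrac12\eta\lambda\big)\tilde\theta^2+o(\tilde\theta^2).$$
By Lemma 2(ii), for small $U_0$ there is a $C_1$ with the following property. If $\theta\in U_0$ and $\tilde\theta^2>C_1\varepsilon$, the update is certified and each $\hat A_\eta(\theta)$ has the sign of $1-c-\eta\lambda/2$. The line search then returns $\eta_*$, and
$$\tilde\theta^+=\tilde\theta-\eta_*f'(\theta)+O(\varepsilon)=(1-\eta_*\lambda)\tilde\theta+o(\tilde\theta),$$
uniformly in $n$. After shrinking $U_0$, these updates satisfy
$$e^{-(1+\zeta)\Lambda}\le|\tilde\theta^+|/|\tilde\theta|\le e^{-(1-\zeta)\Lambda}. \tag{19}$$

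For large $n$, we follow the iterates from $w_n$ in three stages.

First, all updates in $X\setminus U_0$ are certified, so by (12) the iterate is in $U_0$ after $O(1)$ updates. Since $\varepsilon_n$ decays exponentially, (14) gives $|w_n-\theta^*|\ge1/(Cn)$. By Lemma 2(ii), a bound of the same form holds for the first iterate in $U_0$.

Second, (19) applies until $\tilde\theta^2\le C_1\varepsilon$. During this stage, $\log|\tilde\theta|$ decreases by $(1-\zeta)\ell/2+O(\log n)$. Up to $O(\log n)$, the stage therefore lasts between $\frac{1-\zeta}{1+\zeta}\frac\ell{2\Lambda}$ and $\frac\ell{2\Lambda}$ updates.

Third, after $j$ further certified updates, (12) gives $\tilde\theta^2\le Cq^{2j}\varepsilon$, so the iterate is in $U$. By (11) and (16), another certified update requires $e^{-(1+\zeta)\ell}\le Cq^{2j}\varepsilon$. This stage thus lasts at most $\zeta\ell/\log(1/q)+O(1)$ updates. Letting $n\to\infty$ and then $\zeta\to0$ proves (18).

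The $n$-th measuring update occurs at time $K_n=n+\sum_{j<n}\tau_j$. By (18),
$$K_n\sim\frac{\gamma n^2}{2\Lambda}\quad(\alpha=1),\qquad K_n\sim\frac{(1-1/\alpha)\,n^2\log n}{2\Lambda}\quad(\alpha>1).$$
Since $N(K)=2n$ for $K_n\le K<K_{n+1}$ and $\log K_n\sim2\log n$, (17) follows. ∎

For the squared exponential kernel, (17) reads
$$N(K)\sim\sqrt{32\Lambda K/\log K}.$$
The constant depends only on the curvature of the cost and the line search. It does not depend on $h$, $\mu$, $\Gamma$, or the length scale.

### E. Several inputs

With several inputs, infinitely many distinct measurements need not determine the cost, even for an analytic kernel. We denote coordinates by $\theta^{(i)}$ and volume by $|\cdot|$, and use two known results.

The first is the Remez inequality of Brudnyi and Ganzburg [12]. For a convex body $B\subset\mathbb R^d$, a subset $E$ of positive measure, and a polynomial $p$ of degree at most $D$,
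$$\sup_B|p|\le\big(4d|B|/|E|\big)^D\sup_E|p|. \tag{20}$$

The second is the $\epsilon$-net theorem [13], which we apply to sets of the form $\{\theta\in B_0:p(\theta)>0\}$, with $B_0$ a fixed ball and $\deg p\le D$. This class has VC dimension at most $v:=(D+1)^d$. For $J\ge\max(v,8/\epsilon)$ independent identically distributed points, the probability that they all miss some such set of probability greater than $\epsilon$ is at most
$$2(2eJ/v)^v\,2^{-\epsilon J/2}. \tag{21}$$

*Theorem 3:* Let Assumptions 1–3 hold, with either gain sequence.

(i) Let $d\ge2$ and $r=0$. If $f$, $\theta_0$, and $\theta^*$ are invariant under exchanging the first two coordinates, then $N(K)\asymp K$.

(ii) In case (R), if $Q(t)\sim\beta t^\alpha$ with $\alpha>1$ and $\beta>0$, then almost surely
$$N(K)\asymp(K/\log K)^{d/(d+1)}. \tag{22}$$

*Proof:* For (i), the exchange preserves the RKHS norm and the set of dither vectors. By induction and uniqueness of the interpolant, it preserves $\Omega$, $m$, and every iterate. All measured inputs therefore satisfy $\theta^{(1)}-\theta^{(2)}\in\{0,\pm h\}$. Lemma 3(i) applies to the band-limited function
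$$g(\theta)=\sin\big(\pi(\theta^{(1)}-\theta^{(2)})/h\big)\prod_i\operatorname{sinc}\tilde\theta^{(i)}.$$

For (ii), translate so that $\theta^*=0$. We show that almost surely, for large $n$,
$$\varepsilon_n\le e^{-n^{1/d}\log n/C},\qquad P_n(0)\ge e^{-Cn^{1/d}\log n}. \tag{23}$$
Then (13) and (14) give $\tau_n\asymp n^{1/d}\log n$. The $n$-th measuring update thus occurs at a time of order $n^{1+1/d}\log n$, which gives (22).

*Step 1: coupling with independent points.* Let $Y_1,Y_2,\dots$ be independent and uniform on $W:=[-h,h)^d$. Whenever the ball of radius $r$ around $z_n$ lies in $W$, inspect the not yet inspected $Y_j$ in order. Take the first one in that ball as the center $z_n+\xi_n$. At the remaining updates, which we call exceptional, draw $\xi_n$ separately. This construction gives the offsets their prescribed law.

By Assumption 3, only finitely many updates are exceptional. The numbers of inspections at the other updates are independent geometric variables with a common mean. Hence there is a deterministic integer $C_0$ such that, for large $n$, the first $n$ measuring updates inspect between $n/2$ and $C_0n$ points.

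Let $B_0:=\{\|\theta\|\le r/2\}$. Since $z_n\to0$ by Theorem 1, inspected points in $B_0$ are eventually always accepted. For large $n$, every $Y_j\in B_0$ with $n/4<j\le n/2$ is therefore among the first $n$ centers.

*Step 2: upper bound.* Take $D=\lfloor c_0n^{1/d}\rfloor$ and $\epsilon=|B_0|/(4|W|)$. For small $c_0>0$, the bound (21) for the points $Y_j$ with $n/4<j\le n/2$ is exponentially small in $n$. By the Borel–Cantelli lemma, for large $n$ the first $n$ centers meet every set $\{\theta\in B_0:p(\theta)>0\}$ with $\deg p\le D$ and volume greater than $|B_0|/4$.

Let $g$ vanish on the data, with $\|g\|_{\mathcal H}\le1$, and let $p$ be the Taylor polynomial of degree $D$ of $g(\cdot+h\mathbf e_1)$ at $0$. Fix a ball $B$ containing $B_0$ and the unit neighborhood of $X'-h\mathbf e_1$. By (6) and (8), the Taylor error on $B$ is at most
$$t_D:=\exp\big(-(1-1/\alpha)D\log D+CD\big).$$
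Thus $|p|\le t_D$ at the centers in $B_0$. Each of the sets $\{p>t_D\}$ and $\{p<-t_D\}$ therefore covers at most a quarter of $B_0$.

Applying (20) to the rest of $B_0$ gives $|g|\le t_D':=C^Dt_D$ on the unit neighborhood of $X'$. A difference quotient with step $\sqrt{t_D'}$ and the Hessian bound in (6) give $\|\nabla g\|\le C\sqrt{t_D'}$ on $X'$. This proves the first bound in (23).

*Step 3: lower bound.* Let $Z:=\{Y_1,\dots,Y_{C_0n}\}+2h\mathbb Z^d$, whose law is translation invariant. Now take a deterministic $D\asymp n^{1/d}$ such that the polynomials of degree at most $D$ have dimension greater than $2^dC_0n$. Put $t_n:=(4d\,2^dn^2)^{-D}$. Call $x$ *good* if some polynomial $p$ of degree at most $D$ satisfies
$$p=0\text{ on }Z\cap(x+W),\qquad|p|\le1\text{ on }x+W,\qquad|p(x\pm h\mathbf e_i)|\ge t_n\text{ for all }i.$$

The set $Z\cap2W$ has at most $2^dC_0n$ points. Hence some $p_0$ of degree at most $D$ vanishes on it and has $\sup_{2W}|p_0|=1$. By (20), the set $\{y\in2W:|p_0(y)|<t_n\}$ has volume at most $|W|/n^2$. All $x\in W$ outside a fraction $2d/n^2$ are therefore good.

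By translation invariance and Fubini's theorem, the origin fails to be good with probability at most $2d/n^2$. Almost surely, it is thus good for all large $n$. With the corresponding $p$, define
$$\Pi(\theta):=\prod_{i=1}^dp(\theta+h\mathbf e_i)\,p(\theta-h\mathbf e_i)\prod_x\|\theta-x\|^2.$$
Here $x$ runs over the finitely many inputs of exceptional updates, which are almost surely nonzero. Then $\Pi$ vanishes on the data and $|\Pi(0)|\ge e^{-CD\log n}$.

Applying (20) to dilates of $W$ gives $|p(\theta)|\le(4d(1+\|\theta\|/h)^d)^D$. Hence there is an integer $T=O(D)$ such that $|\Pi(\theta)|\le C^T\prod_i(1+|\theta^{(i)}|)^{T-1}$. Put
$$g(\theta):=\Pi(\theta)\prod_i\operatorname{sinc}(\theta^{(i)}/T)^T.$$
Since $|\operatorname{sinc}(t/T)|\le2T/(1+|t|)$, we have $\|g\|_{L^2}\le e^{CD\log D}$. The Fourier transform of $g$ is supported in $[-1,1]^d$, so (7) gives a bound of the same form for $\|g\|_{\mathcal H}$. Finally, $P_n(0)\ge|\Pi(0)|/\|g\|_{\mathcal H}$, which proves the second bound in (23). ∎

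## IV. Case Study

We evaluate the formulas for the cost used in [2],
$$f(\theta)=-\tfrac12\phi(\theta+1)-2\phi(\theta)-\phi(\theta-1)+\phi(\theta-2)+\tfrac12\phi(\theta-3),$$
where $\phi(x)=e^{-x^2/16}$. The parameters there are $h=0.1$, $c=10^{-4}$, $\rho=0.9$, $\mu_{max}=50$, and $\mu_{min}=0.01$. The numbers below are evaluations of the formulas, not simulation results.

We find $\theta^*\approx-0.656$, $\lambda\approx0.369$, and $G(\theta^*)\approx6\cdot10^{-5}$. The reciprocal gains closest to $\lambda$ are approximately $0.344$ and $0.382$, and (5) holds with $R=0.05$. The limiting line-search gain is $\eta_*=50\cdot0.9^{22}\approx4.92$, so $\Lambda\approx0.20$.

This cost belongs to the RKHS of each kernel in the table. Take a constant gain and any $\Gamma$ strictly above the corresponding norm. For runs that eventually remain in $X$ and satisfy (S), Theorems 1 and 2 give the following counts.

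| Kernel used by the controller | $N(K)$ as $K\to\infty$ |
|---|---|
| Matérn, order $5/2$ | of order $K$ |
| $(1+(\theta-\theta')^2/16)^{-1}$ | about $0.70\sqrt K$ |
| $\exp(-(\theta-\theta')^2/16)$, as in [2] | about $2.5\sqrt{K/\log K}$ |

For the last two kernels, $w_n\to\theta^*-\mu G(\theta^*)$. The bursts thus have a limiting size of about $6\cdot10^{-5}\mu$. This is below $10^{-3}$ for all gains used in [2], which is consistent with the apparent convergence reported there.

*Remark 1:* The laws assume exact measurements and exact arithmetic. Gram matrices of analytic kernels quickly become ill-conditioned [8], so observing (17) numerically would require extended precision. Also, $N(K)$ counts measurements for a given number of updates, not for a given accuracy. A slower line search lowers $\Lambda$ and hence $N(K)$.

## V. Conclusion

We analyzed the long-run behavior of KB-ESC for exact measurements, a strict norm bound, and nondegenerate runs with a biased central difference. The dither is never switched off permanently. For a scalar input, or with random offsets, Krein's integral decides whether measurements become rare under a constant gain, and whether a decreasing gain gives exact convergence. For the analytic kernels considered, we obtained the exact asymptotic count in the scalar case. For superexponentially decaying spectral densities, we obtained its order in every dimension under random offsets.

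For several inputs without offsets, we proved that the count can be linear, but we have not determined whether it is sublinear for generic costs. This question and the treatment of measurement errors remain open.
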